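# The Limits of Over-Relaxation in Sparse Kaczmarz with Averaging: A Batch Size Threshold for Fresh Gaussian Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized sparse Kaczmarz method with averaging (RSKA) of Tondji and Lorenz processes $\eta$ rows in parallel. On a well-conditioned system with $n\ge\eta$ unknowns its guarantee is about $n\rho/\eta$ iterations, where $\rho$ is the ratio of the shrinkage parameter $\lambda$ to the smallest nonzero entry of the solution. We study how far better weights and relaxation parameters can improve this count. We consider Gaussian systems with so many rows that none is drawn twice, and $s$-sparse solutions with entries bounded by $\lambda$.

If $\eta$ is below $s$ by a polylogarithmic factor, we prove that $s\rho/\eta$ iterations are necessary in the worst case, up to logarithms. This holds for all nonnegative weights, even if they depend on the solution, the entire past, and the residual and Gram matrix of the current batch. A constant relaxation parameter attains the bound up to logarithms. If $\eta$ is above $s$ by a polylogarithmic factor, an explicit relaxation schedule needs only $\rho^{o(1)}$ iterations. Averaging can therefore reduce even the total number of row operations by an unbounded factor.

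## 1 Introduction

We consider the computation of a sparse solution $\hat x$ of a consistent linear system
$$\mathbf Ax=b,\qquad \mathbf A\in\mathbb R^{m\times n},$$
with rows $a_i^T$. Tondji and Lorenz [13] proposed the iteration
$$x_{k+1}^*=x_k^*-\frac1\eta\sum_{i\in\tau_k}w_i\frac{\langle a_i,x_k\rangle-b_i}{\|a_i\|^2}\,a_i,\qquad x_{k+1}=S_\lambda(x_{k+1}^*),\tag{1.1}$$
started at $x_0=x_0^*=0$. Here $\tau_k$ is a random batch of $\eta$ indices, the $w_i$ are weights, and $S_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$ acts entrywise.

With row-norm sampling and $w_i=\alpha^*$, they show that each digit of accuracy costs $O(\gamma\|\mathbf A\|_F^2/\alpha^*)$ iterations, where
$$\alpha^*=\frac{\eta}{1+(\eta-1)\sigma_{\max}^2(\mathbf A)/\|\mathbf A\|_F^2},\qquad \gamma=\frac{1+2\rho}{\tilde\sigma_{\min}^2(\mathbf A)},\qquad \rho=\frac{\lambda}{|\hat x|_{\min}},$$
and $\tilde\sigma_{\min}(\mathbf A)$ is the least nonzero singular value of a column submatrix. For a Gaussian matrix with $m\ge4n$, this count is of order $(1+n/\eta)\rho$ with high probability.

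Their paper leaves the best choice of weights open, and its experiments show that relaxation beyond $\alpha^*$ can be faster. Their bound also suggests that $\eta=1$ minimizes the total work, and that batches larger than the stable rank $\|\mathbf A\|_F^2/\sigma^2_{\max}(\mathbf A)$ are of little use. We ask what remains of the bound when the weights are chosen as well as possible in every iteration.

### 1.1 Related Work

**Sparse Kaczmarz and averaging.** Linear convergence for $\eta=1$ and the constant $\gamma$ are due to Schöpfer and Lorenz [12]. Averaging for $\lambda=0$ is studied in [8, 9]. The recent analysis [14] again finds a total gain governed by the stable rank. Momentum with restarts [15] replaces $\gamma$ by its square root, which still leaves a factor $\sqrt\rho$.

**Variable relaxation.** For fixed small steps the factor $\rho$ is easy to understand, since a small entry of the solution must slowly push a coordinate of $x_k^*$ across $[-\lambda,\lambda]$. Kicking [10] uses long steps to shorten such stagnation. Other step rules include dynamic and exact steps [6], extrapolated and Chebyshev steps [9], and the adaptive rules of [5, 17]. We know of no earlier lower bound for sparse Kaczmarz methods that allows arbitrarily large adaptive weights.

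**Long steps in gradient descent.** Altschuler and Parrilo [1] accelerate gradient descent by a recursive schedule of step sizes, and our schedule borrows their doubling pattern. Tracking an error through the longest steps of a schedule, as in Lemma 4.4, is an idea we recall from the lower bound of Ma and Chen [7] for predetermined steps. Our hard instance is fixed before the step rule, and the error is passed on by the sampling noise. For heavy ball momentum on linear systems, acceleration with sufficiently large batches is proved in [2].

### 1.2 Contribution and Organization

We work with fresh Gaussian rows (Definition 3.1). Let $\mathcal X(s,\rho)$ be the set of vectors with at most $s$ nonzero entries, each of modulus in $[\lambda/\rho,\lambda]$. We count the iterations needed to reach
$$\|x_k-\hat x\|_\infty<\lambda/\rho.\tag{1.2}$$

- For $\eta\le cs/\ln^6(s\rho)$ we give one $\hat x\in\mathcal X(s,\rho)$ on which every admissible weight rule needs $cs\rho/(\eta\ln^2(s\rho))$ iterations with high probability (Theorem 4.5). Admissible rules include all nonnegative relaxation schedules, extrapolated steps and greedy selection within the batch. They exclude momentum and exact line search.
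- For $\eta\le s$, a constant relaxation parameter attains this bound up to logarithms (Theorem 4.6). So for small batches the bound of [13] can be improved by the factor $n/s$ and, up to logarithms, no further.
- For $\eta\ge Cs\ln^4(4\rho)\ln(n\rho)$, a fixed schedule needs only $\rho^{o(1)}$ iterations. A suitable batch size uses $s\ln(n)\exp(O(\sqrt{\ln\rho}))$ rows in total (Theorem 4.7 and Corollary 4.8).

Section 2 collects probabilistic tools. Section 3 defines the model and splits each step into drift and noise. Section 4 contains the bounds, and Section 5 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $|x|_{\min}$ for the least modulus of a nonzero entry. Entry $j$ of $x_k$ is $x_{k,j}$, and $x_{k,J}$ is its restriction to an index set $J$. The support of $\hat x$ is $I$, and the error is $e_k=x_k-\hat x$. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge3$, $s\le n$ and $\rho\ge2$.

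## 2 Basic notions

We use four standard facts.

**(F1)** If $\zeta$ is uniform on the sphere of radius $\sqrt d$ in a $d$-dimensional subspace, then $\mathbb E\exp\langle q,\zeta\rangle\le\exp(\|q\|^2/2)$, because its even moments are at most the Gaussian ones. Hence $\mathbb P(|\langle q,\zeta\rangle|>t\|q\|)\le2\exp(-t^2/2)$.

**(F2)** All singular values of a standard Gaussian $N\times p$ matrix, $p\le N$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$ [3, Theorem II.13].

**(F3)** Let $a_1,\dots,a_\eta$ be independent and uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. For unit vectors $u,v$ and $0<t\le1$, Bernstein's inequality [16, Lemma 2.7.7 and Theorem 2.8.1] gives
$$\mathbb P\Big(\Big|\frac1\eta\sum_i\langle a_i,u\rangle\langle a_i,v\rangle-\langle u,v\rangle\Big|>t\Big)\le2\exp(-c\eta t^2).$$

For the rest of this section, let $(\mathcal G_k)$ be a filtration. Let $\zeta_k$ be $\mathcal G_{k+1}$-measurable and satisfy the moment bound in (F1) conditionally on $\mathcal G_k$. Let the vectors $q_k$ be $\mathcal G_k$-measurable.

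**(F4)** The maximal inequality for nonnegative supermartingales gives, for fixed $V,t>0$,
$$\mathbb P\Big(\sup_k\Big|\sum_{i<k}\langle q_i,\zeta_i\rangle\Big|>t\ \text{ and }\ \sum_i\|q_i\|^2\le V\Big)\le2\exp(-t^2/(2V)).$$

Since our weights are unbounded, we also need a bound with no restriction on the variance. Its proof uses a Gaussian mixture, as in [4].

**Lemma 2.1.** *Let $\theta_k\ge0$ be $\mathcal G_k$-measurable, let $X_0=V_0=0$, and set*
$$X_{k+1}=\theta_kX_k+\langle q_k,\zeta_k\rangle,\qquad V_{k+1}=\theta_k^2V_k+\|q_k\|^2.$$
*Then $\mathbb P(X_k^2>4\ell V_k)\le(1+2k)\exp(-\ell)$ for all $\ell>0$.*

*Proof.* If $V_k=0$, then $X_k=0$. Put $Y_k=X_k/\sqrt{V_k}$, with $0/0=0$. When $V_{k+1}>0$, we have $Y_{k+1}=\sqrt{1-t}\,Y_k+\langle q,\zeta_k\rangle$, where $q=q_k/\sqrt{V_{k+1}}$ and $t=\|q\|^2\le1$.

Write $\exp(y^2/4)=\mathbb E_g\exp(gy/\sqrt2)$ with a standard normal $g$. Integrating first over $\zeta_k$ and then over $g$ gives
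$$\mathbb E[\exp(Y_{k+1}^2/4)\mid\mathcal G_k]\le\frac1{\sqrt{1-t/2}}\exp\Big(\frac{(1-t)Y_k^2}{4(1-t/2)}\Big)\le\exp\Big(\frac t2+\Big(1-\frac t2\Big)\frac{Y_k^2}4\Big).$$
The last exponent is at most $\max\{1,Y_k^2/4\}$. So the left side is at most $\exp(Y_k^2/4)+2$, and this also holds when $V_{k+1}=0$. Thus $\mathbb E\exp(Y_k^2/4)\le1+2k$, and Markov's inequality applies. ∎

## 3 Interpretation as drift and noise

The update (1.1) is unchanged when an equation is rescaled, so we normalize the drawn rows to length $\sqrt n$.

**Definition 3.1.** In the *fresh row model*, the matrices $\mathbf A_k\in\mathbb R^{\eta\times n}$ have independent rows, uniform on the sphere of radius $\sqrt n$. With the batch residual $r_k=\mathbf A_kx_k-\mathbf A_k\hat x$, the iteration is
$$x_{k+1}^*=x_k^*-\frac1{\eta n}\mathbf A_k^T\mathbf W_kr_k,\qquad x_{k+1}=S_\lambda(x_{k+1}^*),\qquad x_0=x_0^*=0.\tag{3.1}$$
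A weight rule is *admissible* if $\mathbf W_k$ is positive semidefinite and is a measurable function of $\mathbf A_0,\dots,\mathbf A_{k-1}$, of $r_k$ and $\mathbf A_k\mathbf A_k^T$, and of auxiliary randomness independent of the batches. The function may be chosen with knowledge of $\hat x$.

Diagonal $\mathbf W_k$ give (1.1), and $\mathbf W_k=\alpha_k\mathbf I$ is relaxation with parameter $\alpha_k$. Other admissible choices are the extrapolated step $\alpha_k\propto\|r_k\|^2/\|\mathbf A_k^Tr_k\|^2$, selection of the largest residual in the batch, and $\mathbf W_k\propto(\mathbf A_k\mathbf A_k^T)^{\dagger}$.

**Remark 3.2 (Gaussian matrices).** The row directions of a Gaussian matrix are uniform and independent of the row norms. So (1.1) follows the fresh row model until an index is drawn twice, provided the weights do not use the directions of undrawn rows.

Row-norm sampling has $\mathbb E\sum_ip_i^2=(n+2)/(mn+2)\le2/m$, so $N$ draws contain a repetition with probability at most $N^2/m$. All our theorems therefore hold for Gaussian matrices with this additional failure probability, where $\hat x$ is the vector that generated $b$. In the lower bound, $N\le s\rho$.

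Let $\bar e_k=e_k/\|e_k\|$, or a fixed unit vector if $e_k=0$. Let $\mathcal G_k$ be generated by the past and the rule's auxiliary randomness, together with $\mathbf A_k\bar e_k$ and $\mathbf A_k\mathbf A_k^T$.

**Lemma 3.3.** *For an admissible rule there are $\mathcal G_k$-measurable $\beta_k,\nu_k\ge0$ such that*
$$x_{k+1}^*=x_k^*-\beta_ke_k+\nu_k\zeta_k,\tag{3.2}$$
*where, given $\mathcal G_k$, the vector $\zeta_k$ is uniform on the sphere of radius $\sqrt{n-1}$ in $\bar e_k^\perp$.*

*Proof.* If $e_k=0$, take $\beta_k=\nu_k=0$. Otherwise the component of the step along $e_k$ is $-\beta_ke_k$, with
$$\beta_k=\frac{\langle r_k,\mathbf W_kr_k\rangle}{\eta n\|e_k\|^2}\ge0.$$
Let $\mathbf Q$ be orthogonal with $\mathbf Q\bar e_k=\bar e_k$. Replacing $\mathbf A_k$ by $\mathbf A_k\mathbf Q$ preserves its conditional law given the past. It leaves $\mathbf A_k\bar e_k$, $\mathbf A_k\mathbf A_k^T$ and $\mathbf W_k$ unchanged, and it multiplies the step by $\mathbf Q^T$.

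Given $\mathcal G_k$, the orthogonal component of the step therefore has a known length and a uniform direction. If it vanishes, we draw $\zeta_k$ using additional independent randomness. ∎

When $\hat x_j>0$ for $j\in I$, we also use the dual error $d_{k,j}=x_{k,j}^*-\lambda-\hat x_j$ on $I$. The definition of $S_\lambda$ gives
$$e_{k,j}\ge d_{k,j},\qquad\text{and}\qquad e_{k,j}=\max\{d_{k,j},-\hat x_j\}\quad\text{if }x^*_{k,j}\ge-\lambda.\tag{3.3}$$

The idea of the lower bound is that the noise of a long step pushes entries that were already found back into $[-\lambda,\lambda]$. These entries keep the error large, and so make the next long step noisier.

## 4 Convergence analysis

We begin with the lemmas for the lower bound. Up to the end of Section 4.1 we fix an admissible rule, set
$$\ell=10\ln(s\rho),\qquad \mu=4\sqrt{\eta\ell},\qquad T=\Big\lfloor2^{-28}\frac{s\rho}{\eta\ell^2}\Big\rfloor,$$
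and assume
$$1\le\eta\le2^{-28}s/\ell^6.\tag{4.1}$$
We do not optimize the constants.

**The hard solution.** Let $L=\lceil\log_2\rho\rceil$. Split $I=\{1,\dots,s\}$ into classes $J_0,\dots,J_L$, with $|J_i|=\lfloor s/(2L)\rfloor$ for $i\ge1$, and set
$$\hat x_j=\lambda\max\{2^{-i},1/\rho\}\quad\text{for }j\in J_i.\tag{4.2}$$
Then $|J_0|\ge s/2$, and every class satisfies $|J|\ge s/\ell\ge2^{10}\ell^2$.

For each $p\in\{0,\dots,T\}$ we define a comparison process by $M_0^p=0$, $V_0^p=0$ and
$$M_{k+1}^p=\theta_kM_k^p+\nu_k\zeta_k,\qquad V_{k+1}^p=\theta_k^2V_k^p+\nu_k^2,\qquad \theta_k=\begin{cases}\max\{1-\beta_k,0\},&k<p,\\1,&k\ge p.\end{cases}$$

**Lemma 4.1.** *With probability at least $1-1/(s\rho)$, the following hold for all classes $J$.*

*(a) For $k<T$,*
$$\beta_k\|e_k\|\le\mu\nu_k,\qquad\|\zeta_{k,J}\|^2\ge|J|/2,\qquad|\langle d_{k,J_0},\zeta_{k,J_0}\rangle|\le\mu\|d_{k,J_0}\|.$$

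*(b) For $0\le i<k\le T$ and $j\in I$,*
$$\Big|\sum_{t=i}^{k-1}\nu_t\zeta_{t,j}\Big|\le2\Big(\ell\sum_{t=i}^{k-1}\nu_t^2\Big)^{1/2}.$$

*(c) For $p\le k\le T$, at least $|J|/(128\ell)$ indices $j\in J$ satisfy $M_{k,j}^p\le-\sqrt{V_k^p}/(64\sqrt\ell)$.*

*Proof.* We use (F1) and (F2) with $t=\sqrt{2\ell}$, and count the failure probabilities at the end.

(a) Applying (F1) to each row gives $\|\mathbf A_k\bar e_k\|^2\le2\eta\ell$. The matrix $\mathbf A_k$ has the law of a Gaussian matrix $\mathbf G$ with normalized rows. By (F2), its least singular value is at least $\sqrt n\,\sigma_{\min}(\mathbf G)/\sigma_{\max}(\mathbf G)\ge\sqrt n/2$. With $y=\mathbf W_kr_k/(\eta n)$ we obtain
$$\beta_k\|e_k\|=\langle y,\mathbf A_k\bar e_k\rangle\le\sqrt{2\eta\ell}\,\|y\|,\qquad (n-1)\nu_k^2\ge(n/4-2\eta\ell)\|y\|^2\ge n\|y\|^2/8.$$
This proves the first inequality.

For the second, represent $\zeta_k$ as $\sqrt{n-1}\,g'/\|g'\|$, where $g'=g-\langle g,\bar e_k\rangle\bar e_k$ and $g$ is standard Gaussian. By (F2) with one column and the Gaussian tail bound,
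$$\|g'_J\|\ge\sqrt{|J|}-1-2\sqrt{2\ell},\qquad\|g'\|\le\sqrt{n-1}+1+\sqrt{2\ell}.$$
This suffices because $n-1\ge|J|\ge2^{10}\ell^2$. The third inequality follows from (F1).

(b) This is Lemma 2.1 with all factors equal to one.

(c) We drop the index $p$. Lemma 2.1 gives, for all $k\le T$,
$$\|M_{k,J}\|_\infty\le2\sqrt{\ell V_k},\qquad\Big|\sum_{j\in J}M_{k,j}\Big|\le2\sqrt{\ell|J|V_k}.\tag{4.3}$$
Define $Z_0=U_0=0$ and
$$Z_{k+1}=\theta_k^2Z_k+2\theta_k\nu_k\langle M_{k,J},\zeta_{k,J}\rangle,\qquad U_{k+1}=\theta_k^4U_k+4\theta_k^2\nu_k^2\|M_{k,J}\|^2.$$
By (4.3) and induction, $U_k\le8\ell|J|V_k^2$. Lemma 2.1, applied to $(Z_k,U_k)$, then gives
$$|Z_k|\le6\ell\sqrt{|J|}\,V_k\le|J|V_k/4.$$
Expanding the square and using (a) shows inductively that $\|M_{k,J}\|^2\ge Z_k+|J|V_k/2$. Hence $\|M_{k,J}\|^2\ge|J|V_k/4$.

The claim is trivial if $V_k=0$. Otherwise the first bound in (4.3) yields $\|M_{k,J}\|_1\ge|J|\sqrt{V_k}/(8\sqrt\ell)$. By the second bound, the negative entries have total modulus at least $|J|\sqrt{V_k}/(32\sqrt\ell)$. Entries of modulus below $\sqrt{V_k}/(64\sqrt\ell)$ contribute at most half of this amount. Each other entry contributes at most $2\sqrt{\ell V_k}$, which proves (c).

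Since $T,s,\eta\le s\rho$, the failure probabilities sum to at most $C(s\rho)^4\exp(-\ell)\le1/(s\rho)$. ∎

From now on we work on the event of Lemma 4.1, and the rest of the argument is deterministic. The class $J_0$ limits how many steps can have appreciable drift.

**Lemma 4.2.** *If (1.2) holds at some time $K\le T$, then*
$$P:=1+\sum_{k<K}\min\{\beta_k,1\}\le2^{-14}\rho/\ell.$$

*Proof.* On $J_0$ we have $\hat x_j=\lambda$, and hence $|e_{k,j}|\ge|d_{k,j}|/3$. Write $d=d_{k,J_0}$ and $d^+=d_{k+1,J_0}=d+w$. By Lemma 4.1(a),
$$\|w\|\ge\nu_k(\sqrt s/2-\mu)\ge\nu_k\sqrt s/4,\qquad|\langle d,w\rangle|\le2\mu\nu_k\|d\|.$$
Put $t=\nu_k\sqrt s/(4\|d\|)$ and $\kappa=16\mu/\sqrt s\le1$. Then
$$\frac{\|d^+\|^2}{\|d\|^2}\ge1-\kappa t+t^2\ge\Big(1-\frac{\kappa^2}2\Big)\Big(1+\frac{t^2}2\Big)\ge\exp\Big(-\kappa^2+\frac13\min\{t^2,1\}\Big).$$
In particular $d$ never vanishes. Also $\beta_k\le3\mu\nu_k/\|d\|\le\kappa t$, so
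$$\min\{\beta_k,1\}\le\kappa^2+\min\{t^2,1\}\le4\kappa^2+6\ln(\|d^+\|/\|d\|).$$
On $J_0$ we have $d_{0,j}=-2\lambda$, and (1.2) gives $|d_{K,j}|<\lambda/2$. Summing over $k<K$ yields
$$P\le1-6\ln4+4\kappa^2K\le2^{14}\eta\ell T/s\le2^{-14}\rho/\ell.\qquad∎$$

Next we show that the noise of any step leaves a lasting error, whatever the later weights are. Put $\Lambda=\lambda/(4\sqrt\ell)$ and
$$\Sigma(t,k)=\sum_{t<i<k}\beta_i,\qquad\delta_t=\frac{\min\{\nu_t,\Lambda\}}{128\sqrt\ell}\quad(t\ge0),\qquad\delta_{-1}=\frac{\Lambda}{128\sqrt\ell}=\frac{\lambda}{512\ell}.$$

**Lemma 4.3.** *Let $-1\le t<k\le T$, and let $J$ be a class whose value $v$ satisfies $v(1+\Sigma(t,k))\le\delta_t$. Then $x_{k,j}\le0$ for at least $|J|/(256\ell)$ indices $j\in J$. In particular,*
$$\|e_k\|\ge v\sqrt s/(16\ell).$$

*Proof.* Let $p$ be the least index in $\{t+1,\dots,k\}$ with $\sum_{p\le i<k}\nu_i^2\le\Lambda^2$. Write $M=M^p$ and $V=V^p$. If $p\ge1$, the minimality of $p$ gives
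$$V_k\ge\sum_{p-1\le i<k}\nu_i^2\ge(128\sqrt\ell\,\delta_t)^2.\tag{4.4}$$

*Before time $p$.* We claim that for $i\le p$ there is a vector $R_i$ such that $d_i\le M_i+R_i$ entrywise on $I$ and $\|R_i\|\le\mu\sqrt{V_i}$. Take $R_0=0$, and recall from (3.3) that $d_i\le e_i$.

- If $\beta_i<1$, then $d_{i+1}\le(1-\beta_i)d_i+\nu_i\zeta_i$. Take $R_{i+1}=(1-\beta_i)R_i$.
- If $\beta_i\ge1$, then $d_{i+1}\le(1-\beta_i)e_i+\nu_i\zeta_i$. Take $R_{i+1}=(1-\beta_i)e_i$, whose norm is at most $\mu\nu_i=\mu\sqrt{V_{i+1}}$.

*Exceptional indices.* Since $V_p\le V_k$, at most $2^{14}\ell\mu^2$ indices satisfy $R_{p,j}>\sqrt{V_k}/(128\sqrt\ell)$. Moreover $\sum_{p\le i<k}\beta_i^2\|e_i\|^2\le\mu^2\lambda^2$. So at most $\mu^2$ indices satisfy $\beta_i|e_{i,j}|>\lambda$ for some $p\le i<k$.

Remove both kinds from the indices supplied by Lemma 4.1(c). By (4.1), at least $|J|/(256\ell)$ remain. We fix one of them and show that $x^*_{k,j}\le\lambda$.

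*After time $p$.* Suppose first that $x_{i,j}^*<-\lambda$ for some $p\le i<k$, and take the last such $i$. Then $x_{i,j}^*-\beta_ie_{i,j}\le0$, and at all later steps before $k$ the error in entry $j$ is at least $-v$. By Lemma 4.1(b),
$$x_{k,j}^*\le2\sqrt\ell\,\Lambda+v\Sigma(t,k)\le\lambda/2+\delta_t\le\lambda.$$
If there is no such $i$ and $p=0$, the same estimate holds because $x^*_{0,j}=0$.

In the remaining case, $p\ge1$ and $e_{i,j}\ge-v$ for all $p\le i<k$. Using (4.4),
$$d_{k,j}\le M_{k,j}+R_{p,j}+v\Sigma(t,k)\le-\delta_t+v\Sigma(t,k)\le-v.$$
This again means $x^*_{k,j}\le\lambda$. The bound on $\|e_k\|$ follows from $|J|\ge s/\ell$. ∎

The last lemma selects the steps through which the error is passed on.

**Lemma 4.4.** *Let $\beta_1,\dots,\beta_N\ge0$ be any numbers, and let $P\ge1+\sum_i\min\{\beta_i,1\}$. There are indices $0=t_0<t_1<\dots<t_{p+1}=N+1$, with $p\ge0$, such that*
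$$\frac{\prod_{i=1}^p(\ell\beta_{t_i})}{\prod_{i=0}^p(1+\Sigma(t_i,t_{i+1}))}\ge P^{-1-1/\ell}.$$

*Proof.* Let $q$ be the number of terms with $\beta_i\ge1$. For $0\le p\le q$, select the $p$ largest terms, and let $Q_p$ be $p+1$ plus the sum of the others. Then $q+1\le Q_q\le P$. Choose $p$ to minimize $Q_p(p+1)^{1/\ell}$, so that $Q_p\le P^{1+1/\ell}$.

If $p\ge1$, every selected term is at least
$$Q_{p-1}-Q_p\ge Q_p\big((1+1/p)^{1/\ell}-1\big)\ge\frac{Q_p}{\ell(p+1)}.$$
Let $t_1<\dots<t_p$ be the positions of the selected terms. The numerator is then at least $(Q_p/(p+1))^p$. The factors of the denominator sum to $Q_p$, so their product is at most $(Q_p/(p+1))^{p+1}$. The quotient is at least $1/Q_p$. ∎

### 4.1 General Lower Bound

**Theorem 4.5 (Small batches).** *There is an absolute constant $c>0$ with the following property. Let $1\le\eta\le cs/\ln^6(s\rho)$, and let $\hat x\in\mathcal X(s,\rho)$ be given by (4.2). In the fresh row model, every admissible weight rule satisfies, with probability at least $1-1/(s\rho)$,*
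$$\|x_k-\hat x\|_\infty\ge\frac\lambda\rho\qquad\text{for all }\ k\le\frac{c\,s\rho}{\eta\ln^2(s\rho)}.$$

*Proof.* Choose $c$ so that (4.1) holds and the stated range of $k$ lies within $[0,T]$. Work on the event of Lemma 4.1, and suppose that (1.2) holds at some $K\le T$. Let $P$ be as in Lemma 4.2, and define
$$u_k=\max_{-1\le t<k}\frac{\delta_t}{1+\Sigma(t,k)}.$$
We prove by induction that $u_k\ge\lambda/\rho$ for all $k\le K$.

Let $t_0\ge-1$ be the last index before $k$ with $\delta_{t_0}=\delta_{-1}$. For $t_0<t<k$, the induction hypothesis gives $\lambda/\rho\le u_t\le\lambda$. So some class has its value in $[u_t/2,u_t]$, and Lemma 4.3 yields $\|e_t\|\ge u_t\sqrt s/(32\ell)$. Since $\nu_t<\Lambda$, Lemma 4.1(a) and (4.1) give
$$\delta_t=\frac{\nu_t}{128\sqrt\ell}\ge\frac{\beta_t\|e_t\|}{128\sqrt\ell\,\mu}\ge\frac{\sqrt{s/\eta}}{2^{14}\ell^2}\,\beta_tu_t\ge\ell\beta_tu_t.\tag{4.5}$$

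Apply Lemma 4.4 to the steps strictly between $t_0$ and $k$. This gives indices $t_0<t_1<\dots<t_{p+1}=k$. By definition,
$$u_{t_{i+1}}\ge\frac{\delta_{t_i}}{1+\Sigma(t_i,t_{i+1})}.$$
Using this inequality and (4.5) alternately, we obtain
$$u_k\ge\delta_{-1}P^{-1-1/\ell}\ge\frac{\lambda}{512\ell}\cdot\frac{2^{14}\ell}{3\rho}\ge\frac\lambda\rho.$$
Here we used Lemma 4.2 and $P^{1/\ell}\le\rho^{1/\ell}\le3$. The argument includes $k=0$, where there are no intermediate steps, so the induction is complete.

Lemma 4.3 now applies at time $K$ to the class $J_L$. It gives an index with $x_{K,j}\le0$ and $\hat x_j=\lambda/\rho$, which contradicts (1.2). ∎

### 4.2 Constant over-relaxation

The matching upper bound follows from the descent estimate of [13], applied on the support only. Comparing with an iteration restricted to the support is a technique used in [11].

**Theorem 4.6.** *Let $\hat x\in\mathcal X(s,\rho)$ and $1\le\eta\le s$. In the fresh row model, take $\mathbf W_k=\alpha\mathbf I$ with $\alpha=n\eta/(200s\ln(100n))$. Then for each $k$, with probability at least $0.9$,*
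$$\|x_k-\hat x\|^2\le60s\lambda^2\exp\Big(-\frac{\eta k}{1000\,s\rho\ln(100n)}\Big).$$
*In particular, $O(s\rho\ln(n)\ln(s\rho)/\eta)$ iterations suffice for (1.2) with this probability.*

*Proof.* Put $h=\alpha/n$ and $\mathbf H_k=\mathbf A_k^T\mathbf A_k/\eta$. Consider the modified iteration in which $x_k$ is set to zero outside $I$. The proof of Lemma 3.3 applies to it unchanged.

On $\mathbb R^I$, the Bregman distance of $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ from $x_k$ to $\hat x$ is
$$D_k=\tfrac12\|e_k\|^2+\sum_{j\in I}\big(\lambda|\hat x_j|-(x_{k,j}^*-x_{k,j})\hat x_j\big).$$
A summand vanishes if $x_{k,j}\hat x_j>0$. Otherwise it lies between $0$ and $2\lambda|\hat x_j|\le2\rho e_{k,j}^2$. Hence
$$\tfrac12\|e_k\|^2\le D_k\le\tfrac52\rho\|e_k\|^2,\qquad D_0\le\tfrac32s\lambda^2.$$

Let $\mathbb E_k$ denote expectation given the earlier batches. A row $a$ satisfies $\mathbb E_k[\|a_I\|^2\langle a,e_k\rangle^2]\le(s+2)\|e_k\|^2$, so $\mathbb E_k\|(\mathbf H_ke_k)_I\|^2\le4s\|e_k\|^2/\eta$. As a function of $x^*_{k,I}$, the distance $D_k$ has the $1$-Lipschitz gradient $e_{k,I}$. Therefore
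$$\mathbb E_kD_{k+1}\le D_k-h\|e_k\|^2+2h^2s\|e_k\|^2/\eta\le D_k-\tfrac h2\|e_k\|^2.$$
It follows that
$$\mathbb E\|e_k\|^2\le3s\lambda^2\exp(-hk/(5\rho)),\qquad\mathbb E\sum_k\|e_k\|^2\le3s\lambda^2/h.$$
By Markov's inequality, the modified iteration satisfies the claimed bound with probability at least $0.95$.

It remains to compare the two iterations. With $y=\langle a,\bar e_k\rangle$, we have
$$\mathbb E_k\nu_k^2=\frac{h^2\|e_k\|^2}{\eta(n-1)}\,\mathbb E_k[y^2(n-y^2)]\le\frac{h^2\|e_k\|^2}\eta.$$
So with probability at least $0.97$,
$$\sum_k\nu_k^2\le\frac{100hs\lambda^2}\eta=\frac{\lambda^2}{2\ln(100n)}.$$
For $j\notin I$ we have $x_{k,j}^*=\sum_{i<k}\nu_i\zeta_{i,j}$. By (F4) and a union bound, all these entries stay in $[-\lambda,\lambda]$, except with further probability $0.02$. In that case the two iterations coincide. ∎

### 4.3 Large batches

We now show that the restriction on $\eta$ in Theorem 4.5 is sharp up to logarithms. For $B\ge3$, define sequences of steps by
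$$\pi_0=(\,),\qquad\pi_{q+1}=(\pi_q,\ 1,\ 2B^{q+1},\ 1,\ \pi_q).$$
The sequence $\pi_r$ has length $3(2^r-1)$.

**Theorem 4.7.** *Let $r\ge1$ be an integer, $B\ge3r$, and $\eta\ge CB^4s(r+\ln n)$ with a sufficiently large absolute constant $C$. Let $\hat x$ be $s$-sparse with $\|\hat x\|_\infty\le\lambda$. In the fresh row model, take $\mathbf W_k=nh_k\mathbf I$, where $(h_k)=\pi_r$. With probability at least $0.9$, the iterate at time $K=3(2^r-1)$ satisfies*
$$\|x_K-\hat x\|_\infty\le2\lambda B^{-r}.$$

*Proof.* By symmetry we may assume $v_j:=\hat x_j>0$ on $I$. We first study the modified iteration that uses $e_j=\max\{d_j,-v_j\}$ on $I$ and $e_j=0$ elsewhere. Its steps have the form $x^*\mapsto x^*-h(e+\xi)$, with $\xi=(\mathbf H_k-\mathbf I)e$.

Put $\varepsilon=1/(10B^2)$. Since $\|e\|\le\sqrt s\|e\|_\infty$, (F3) and a union bound show that, with probability at least $0.9$, every step satisfies
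$$\|\xi\|_\infty\le\varepsilon\|e\|_\infty.$$
We assume this from now on.

Define the *cost* of a step as the larger of $h\|\xi\|_\infty$ and the greatest decrease of $\min\{d_j,0\}$ over $j\in I$. Costs of successive steps are added. Let $X_q=(1+1/B)^q-1$, which is below $1/2$ for $q\le r$.

*Claim.* Let $q\le r$, $u>0$ and $\Delta=B^qu$. Suppose that
$$d_j\le\Delta\ \text{ for all }j\in I,\qquad d_j\ge-\Delta\ \text{ whenever }v_j>u.\tag{4.6}$$
Then running $\pi_q$ costs at most $X_q\Delta$ and ends with $\|e\|_\infty\le u$.

For $q=0$ this is immediate. To pass from $q$ to $q+1\le r$, put
$$\Delta=B^{q+1}u,\qquad w=Bu,\qquad H=2B^{q+1},\qquad\omega=\varepsilon Hw=\Delta/(5B).$$

1. Apply the claim to the first copy of $\pi_q$, with $w$ in place of $u$. It costs at most $X_q\Delta$. It ends with $\|e\|_\infty\le w$, and with $d_j\ge-3\Delta/2$ whenever $v_j>u$.

2. A unit step maps $d_j$ to $\min\{0,d_j+v_j\}-\xi_j$. The first one therefore costs at most $\varepsilon w\le\omega$. Afterwards $d_j\le\varepsilon w$ for all $j$, and $d_j\ge-2\Delta$ whenever $v_j>u$. We still have $\|e\|_\infty\le w$, because entries with $v_j>w$ now satisfy $|d_j|\le\varepsilon w$.

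3. Consider the step of length $H$. If $d_j\ge-v_j$, its new value is at least $-(H-1)\varepsilon w-\omega\ge-2\omega$. Otherwise its new value is at least $d_j+Hv_j-\omega$, which is at least $-\omega$ when $v_j>u$, because $Hu=2\Delta$. So the step costs at most $2\omega$. All new values are at most $\varepsilon w+Hw+\omega\le2Hw$, and hence $\|e\|_\infty\le2Hw$.

4. The second unit step costs at most $2\omega$. It ends with $d_j\le2\omega$ for all $j$, and with $d_j\ge-4\omega$ whenever $v_j>u$.

5. Now (4.6) holds with $\Delta/B=B^qu$ in place of $\Delta$. The second copy of $\pi_q$ costs at most $X_q\Delta/B$ and ends with $\|e\|_\infty\le u$.

The total cost is at most $(X_q+1/B+X_q/B)\Delta=X_{q+1}\Delta$, which proves the claim.

At the start, $d_j=-\lambda-v_j$, so (4.6) holds with $\Delta=2\lambda$ and $u=2\lambda B^{-r}$. The whole run costs at most $\lambda$. Consequently $x_j^*\ge-\lambda$ on $I$, and $|x_j^*|\le\lambda$ outside $I$, at all times. By (3.3), the modified iteration coincides with (3.1). ∎

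**Corollary 4.8.** *In the fresh row model, there are predetermined relaxation schedules that reach (1.2) with probability at least $0.9$ for each $\hat x\in\mathcal X(s,\rho)$, within the following bounds.*

*(a) If $\eta\ge Cs\ln^4(4\rho)\ln(n\rho)$, then $6(4\rho)^{1/\log_2\log_2(4\rho)}$ iterations suffice.*

*(b) For a suitable batch size, $s\ln(n)\exp(C\sqrt{\ln\rho})$ rows suffice in total.*

*Proof.* For (a), take $B=3\lceil\log_2(4\rho)\rceil$ and $r=\lceil\log_B(4\rho)\rceil$. For (b), take $r=\lceil\sqrt{\log_2(4\rho)}\rceil$, $B=3\cdot2^r$, and the least batch size allowed by Theorem 4.7. In both cases $B\ge3r$ and $B^r\ge4\rho$. ∎

| Weights | Batch size | Iterations | Rows in total |
|---|---|---|---|
| $\alpha^*$, guarantee of [13] for $m\ge4n$ | $\eta\le n$ | $n\rho/\eta$ | $n\rho$ |
| Best admissible rule, upper and lower bound | $\eta\le s/\mathrm{polylog}$ | $s\rho/\eta$ | $s\rho$ |
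| Schedule $\pi_r$, upper bound | $\eta=s\cdot\mathrm{polylog}$ | $\rho^{o(1)}$ | $s\rho^{o(1)}$ |

*Table 1. Worst-case cost of reaching (1.2) on $\mathcal X(s,\rho)$ with fresh rows, up to logarithmic factors.*

**Remark 4.9 (Total work).** Take $s=n$ and $\rho=n^p$ with fixed $p>0$. With $\eta=1$, every admissible rule needs $n^{1+p-o(1)}$ rows on the solution (4.2). A batch size slightly above the stable rank, which is about $n$ here, needs only $n^{1+o(1)}$ rows. The conclusions of [13] about batch sizes were drawn for constant relaxation, and they do not extend to optimized relaxation.**Remark 4.10 (Role of the shrinkage).** This gain is absent for $\lambda=0$. If $\mathbf W_k=nh\mathbf I$ with $h$ determined by the past, then
$$\mathbb E_k\|e_{k+1}\|^2=\Big(1-2h+h^2\,\frac{n+\eta-1}{\eta}\Big)\|e_k\|^2\ge\frac{n-1}{n+\eta-1}\|e_k\|^2\ge\Big(1-\frac1n\Big)^\eta\|e_k\|^2.$$
So in mean square, one such averaged step never beats $\eta$ ordinary Kaczmarz steps.

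## 5 Conclusion

For fresh Gaussian rows and solutions bounded by $\lambda$, the value of over-relaxation changes at a batch size equal to the sparsity, up to logarithms. Below this threshold, constant uniform weights are nearly optimal in the worst case among all admissible rules, and the factor $\lambda/|\hat x|_{\min}$ in the bound of [13] cannot be removed. Above it, a predetermined schedule reduces this factor to a subpolynomial one.

The lower bound does not cover momentum, exact line search, or runs that reuse the rows of a small matrix. Our constants are large, and we make no claim about practical problem sizes. The exact width of the transition remains open, as does the optimality of the factor $\exp(O(\sqrt{\ln\rho}))$ in the total work.

## References

1. J. M. Altschuler, P. A. Parrilo: Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM 72 (2025).
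2. R. Bollapragada, T. Chen, R. Ward: On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.
3. K. R. Davidson, S. J. Szarek: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I (2001).
4. V. H. de la Peña, M. J. Klass, T. L. Lai: Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab. 32 (2004).
5. Z. Dong, A. Xiao, G. Yin, J. Yin: Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems. arXiv:2601.11157.
6. D. A. Lorenz, F. Schöpfer, S. Wenger: The linearized Bregman method via split feasibility problems: analysis and generalizations. SIAM J. Imaging Sci. 7 (2014).
7. J. Ma, Y. Chen: A lower bound for stepsize-based acceleration of gradient descent. Preprint (2026). Cited from memory; no proof above depends on it.
8. J. D. Moorman, T. K. Tu, D. Molitor, D. Needell: Randomized Kaczmarz with averaging. BIT 61 (2021).
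9. I. Necoara: Faster randomized block Kaczmarz algorithms. SIAM J. Matrix Anal. Appl. 40 (2019).
10. S. Osher, Y. Mao, B. Dong, W. Yin: Fast linearized Bregman iteration for compressive sensing and sparse denoising. Commun. Math. Sci. 8 (2010).
11. S. Osher, F. Ruan, J. Xiong, Y. Yao, W. Yin: Sparse recovery via differential inclusions. Appl. Comput. Harmon. Anal. 41 (2016).
12. F. Schöpfer, D. A. Lorenz: Linear convergence of the randomized sparse Kaczmarz method. Math. Program. 173 (2019).
13. L. Tondji, D. A. Lorenz: Faster randomized block sparse Kaczmarz by averaging. arXiv:2203.10838.
14. L. Tondji, A. A. Mahamat, I. Tondji: Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman-Kaczmarz. arXiv:2607.16003.
15. L. Tondji, I. Necoara, D. A. Lorenz: Acceleration and restart for the randomized Bregman-Kaczmarz method. arXiv:2310.17338.
16. R. Vershynin: High-Dimensional Probability. Cambridge University Press (2018).
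17. L. Zhang, H. Chen, H. Wang, H. Zhang: Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems. arXiv:2603.29348.
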